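# Reweighted ψ-Learning for Gaussian Graphical Models: Optimal Sample Size in Nearly Quadratic Time Without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ψ-learning method of Liang, Song, and Qiu (2015) recovers a Gaussian graphical model on $p$ variables in nearly $O(p^2)$ time by testing partial correlations on small conditioning sets. Its consistency theorem needs adjacency faithfulness, a lower bound on marginal correlations, and an upper bound on the largest eigenvalue of the covariance matrix. We change the way the conditioning sets are chosen, and prove a finite-sample theorem that covers these assumptions and also applies without them. If the partial correlations of adjacent variables stay above $\lambda$ in absolute value, then $O((\Lambda+\log p)/\lambda^2)$ observations suffice, where $\Lambda$ is the logarithm of the largest variance inflation factor. This sample size is minimax optimal when $\Lambda=O(\log p)$ or $\lambda$ is fixed. Up to logarithms of the degree, it also suffices when the squared partial correlations exceed $\lambda^2$ only on average over each neighborhood. Every Gaussian graphical model, faithful or not, meets that condition for some $\lambda>0$. The running time remains nearly $O(p^2)$.

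KEY WORDS: Adjacency faithfulness; Gaussian graphical model; Minimax sample size; Multiplicative weights; Partial correlation coefficient; Sure screening.

## 1. INTRODUCTION

A Gaussian graphical model (GGM) records which of many jointly normal variables depend on each other directly. Let $X=(X_1,\ldots,X_p)\sim N_p(\mu,\Sigma)$, let $\Theta=\Sigma^{-1}$, and let $V=\{1,\ldots,p\}$. Nodes $i$ and $j$ are adjacent when

$$\rho_{ij|V\setminus\{i,j\}}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$$

is nonzero. The task is to recover the edge set $E$ from $n$ independent observations, with $n$ much smaller than $p$. We write $\Delta$ for the maximum degree and $\rho_{\min}$ for the smallest absolute value of this coefficient over the edges. Three lines of earlier work are relevant.

The first uses partial correlations of limited order. It assumes strong faithfulness, under which the relevant partial correlations are at least $\lambda$ in absolute value. The analysis of the PC algorithm by Kalisch and Bühlmann (2007) calls for about $\Delta\lambda^{-2}\log p$ observations, and the algorithm may take time $p^{O(\Delta)}$. For polytrees and polyforests, Wang et al. (2024) and Gao, Wang, and Aragam (2025) reach the optimal order $\lambda^{-2}\log p$ in polynomial time. Liang, Song, and Qiu (2015), hereafter LSQ, obtain nearly quadratic time by conditioning on variables that survive a marginal correlation screen. Their Theorem 2 establishes consistency under the following assumptions.

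- (A1) The distribution is Gaussian and adjacency faithful.
- (A2) $\log p=O(n^\delta)$.
- (A3) Nonzero correlations are bounded away from $\pm1$ and are at least of order $n^{-\kappa}$, with $2\kappa+\delta<1$. On the edges their absolute values are at least $c_1n^{-\kappa'}$, with $\kappa'\le\kappa$.
- (A4) The largest eigenvalue of $\Sigma$ is at most $c_4n^\tau$, with $2\kappa'+\tau<1$.
- (A5) Nonzero partial correlations given separators of size at most $q_n=O(n^{2\kappa'+\tau})$ are bounded away from $\pm1$. Their absolute values are at least $c_6n^{-d}$, with $2d+\delta<1$.

As LSQ point out, these assumptions force the graph to split into small components. They also exclude long-range dependence and edges whose marginal correlation vanishes.

The second line uses penalized or greedy regression (Meinshausen and Bühlmann 2006; Wang 2009; Johnson, Jalali, and Ravikumar 2012; Huang, Jin, and Yao 2016). It needs no faithfulness, but relies on incoherence or eigenvalue conditions.

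The third line avoids eigenvalue conditions. Misra, Vuffray, and Lokhov (2020) recover any GGM from $O(\Delta\rho_{\min}^{-2}\log p)$ observations in time $p^{O(\Delta)}$. Kelner et al. (2020) give polynomial-time methods for attractive and walk-summable models. In the attractive case they use $O(\Delta\rho_{\min}^{-2}\log(1/\rho_{\min})\log p)$ observations, and they reach $O(\rho_{\min}^{-2}\log p)$ by exhaustive search.

This article replaces the neighborhood reduction step of ψ-learning by a randomized forward selection. The guarantee involves

$$\Lambda=\max_i\log(\Sigma_{ii}\Theta_{ii}),$$

which is at most the logarithm of the condition number of $\Sigma$. Under strong adjacency faithfulness, the new algorithm recovers $E$ with probability at least $1-\alpha$ once

$$n\ \ge\ C\,\frac{\Lambda+\log(2p/\alpha)}{\lambda^2}. \tag{1}$$

Throughout, $C$ and $c$ denote positive absolute constants. The bound has no factor of $\Delta$, and a condition number polynomial in $p$ costs only a constant factor. To our knowledge, this is the first polynomial-time guarantee of order $\lambda^{-2}\log p$ for that class of models, with no restriction on the shape of the graph or the signs of the edges. At the price of a factor $\log^3(2\Delta)$, faithfulness can be replaced by an averaged condition that allows exact cancellations. The same theorem covers (A1)–(A5).

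The algorithm builds on three known ideas. Limiting the number of useful forward steps by an information budget is the argument of Bresler (2015) for Ising models; Kelner et al. (2020) use conditional variances in a similar way. Sampling from multiplicatively updated weights comes from the linear programming algorithm of Clarkson (1995). That regressing out one variable costs one observation goes back to Fisher (1924), and underlies recursive residuals (Brown, Durbin, and Evans 1975).

The budget alone gives about $\Lambda/\lambda^2$ steps, each needing about $\lambda^{-2}\log p$ fresh observations. Our contribution is a scheme whose cost is the sum of these two quantities rather than their product.

Section 2 introduces the signal conditions. Section 3 presents the algorithm and the main theorem. Section 4 gives examples, Section 5 lower bounds, and Section 6 the running time. Section 7 discusses what remains open.

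## 2. GAUSSIAN GRAPHICAL MODELS

We assume that $p\ge2$ and that $\Sigma$ is positive definite. The algorithm and $\Lambda$ are invariant to rescaling, so we take $\Sigma=(r_{ij})$ to have unit diagonal. Its extreme eigenvalues are $\nu_{\min}$ and $\nu_{\max}$. Let $N_i$ be the neighborhood of node $i$. By the Markov property (Lauritzen 1996), $\rho_{ij|S}=0$ whenever $N_i\subseteq S\subseteq V\setminus\{i,j\}$.

Put $v_i(S)=\operatorname{Var}(X_i\mid X_S)$. Then $v_i(S\cup\{j\})=v_i(S)(1-\rho_{ij|S}^2)$ and $v_i(S)\ge v_i(N_i)=1/\Theta_{ii}$. Since $x\le-\log(1-x)$, any distinct nodes $k_1,\ldots,k_t\ne i$ satisfy

$$\sum_{s=1}^t\rho^2_{ik_s|\{k_1,\ldots,k_{s-1}\}}\ \le\ -\log v_i(\{k_1,\ldots,k_t\})\ \le\ \Lambda. \tag{2}$$

**Definition 1.** (Strong adjacency faithfulness) A GGM is $\lambda$-strongly adjacency faithful to order $q$ if $|\rho_{ij|S}|\ge\lambda$ for every edge $\{i,j\}$ and every $S\subseteq V\setminus\{i,j\}$ with $|S|<q$.

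This definition places no requirement on nonadjacent pairs. Conditions of this type can still be restrictive (Uhler et al. 2013), so we use a more general one.

**Definition 2.** (Block signal condition) A GGM satisfies $\mathcal B(\lambda,q,D)$ if each $N_i$ can be partitioned into blocks of size at most $D$ such that

$$\sum_{j\in B\setminus S}\rho_{ij|S}^2\ \ge\ \lambda^2\,|B\setminus S| \tag{3}$$

for every block $B$ and every $S\subseteq V\setminus\{i\}$ with $|S|<q$.

The partition need not be known. The case $D=1$ is Definition 1, whereas for $D>1$ individual terms in (3) may vanish.

We make no separate sparsity assumption, although a degree bound follows. By (3), one can repeatedly select a remaining neighbor whose squared partial correlation is at least $\lambda^2$. Hence (2) gives $\Delta\le\Lambda/\lambda^2$ whenever $q>\Lambda/\lambda^2$.

**Proposition 1.** Every GGM with at least one edge satisfies $\mathcal B(\nu_{\min}\rho_{\min}/\sqrt2,\,q,\,\Delta)$ for all $q$. Moreover, $\Lambda\le\log(1/\nu_{\min})$.

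*Proof.* Write $\nu=\nu_{\min}$. The second claim follows from $\Theta_{ii}\le1/\nu$. For the first, take $N_i$ as a single block and suppose that $A=N_i\setminus S$ is nonempty. Let

$$\beta=(-\Theta_{ij}/\Theta_{ii})_{j\in A},\qquad \Gamma=\operatorname{Cov}(X_A\mid X_S),\qquad u=\Theta_{ii}\,\beta^\top\Gamma\beta .$$

Then $\operatorname{Cov}(X_A,X_i\mid X_S)=\Gamma\beta$ and $v_i(S)=(1+u)/\Theta_{ii}$. Since $\Gamma\succeq\nu I$ and its diagonal entries are at most 1,

$$\sum_{j\in A}\rho_{ij|S}^2\ge\frac{\|\Gamma\beta\|^2}{v_i(S)}\ge\frac{\nu u}{1+u}.$$

For $j\in A$ we have $\Theta_{ij}^2/\Theta_{ii}\ge\rho_{\min}^2\Theta_{jj}\ge\rho_{\min}^2$. This gives both $u\ge\nu\rho_{\min}^2|A|$ and $\rho_{\min}^2|A|\le(\Theta^2)_{ii}/\Theta_{ii}\le1/\nu$. Therefore $u/(1+u)\ge\nu\rho_{\min}^2|A|/2$. □

Thus Definition 2 measures signal strength and excludes no model outright. The value of $\lambda$ in Proposition 1 can be very conservative, as Section 4 shows.

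## 3. ψ-LEARNING WITH REWEIGHTED SCREENING

We first recall the equivalent measure of LSQ, then describe how its conditioning sets are found, and finally prove that the graph is recovered.

### 3.1 The Equivalent Measure

Suppose that $N_i\subseteq S_i\subseteq V\setminus\{i\}$ and $|S_i|\le q$. Following LSQ, define $\psi_{ij}=\rho_{ij|S_i\setminus\{j\}}$. Under $\mathcal B(\lambda,q,D)$,

$$\psi_{ij}=0\quad(j\notin N_i),\qquad\qquad|\psi_{ij}|\ge\lambda\quad(j\in N_i). \tag{4}$$

The first statement is the Markov property. The second is (3) with $S=S_i\setminus\{j\}$, for which the sum has one term. It therefore suffices to find a set of size at most $q$ that contains $N_i$.

### 3.2 Learning the Graph

The inputs are $\lambda\in(0,1]$, $\gamma\in[0,1)$, $\alpha\in(0,1)$, and integers $1\le D\le q$. Put

$$\ell=\log(2p/\alpha),\qquad J=1+\lfloor\log_2D\rfloor,\qquad T=\lfloor q/J\rfloor,\qquad h=100\ell/T.$$

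Since $J\le D\le q$, we have $T\ge q/(2J)$. A *level* is an integer $r\in\{0,\ldots,J-1\}$ for which $\lambda_r^2:=2^{r-1}\lambda^2<1$. For each level, set

$$h_r=2^rh,\qquad\pi_r=\min(1,h_r),\qquad b_r=\max(1,h_r),\qquad m_r=\lceil450Jb_r/\lambda_r^2\rceil .$$

Note that $\pi_rb_r=h_r$. When $D=1$ there is only one level.

An orthogonal transformation turns the data into $n-1$ independent $N(0,\Sigma)$ rows, so all sample correlations below are uncentered. We take three disjoint subsamples of these rows, of sizes

$$n_1=\lceil160\ell/\gamma^2\rceil,\qquad n_2=q+\lceil2\cdot10^5J^3\ell/\lambda^2\rceil,\qquad n_3=q+\lceil360\ell/\lambda^2\rceil,$$

with $n_1=0$ if $\gamma=0$.

**Algorithm 1.** (Reweighted screening for node $i$)

The input is a candidate set $\mathcal C\subseteq V\setminus\{i\}$ with $|\mathcal C|>q$. The *pool* $Y$ starts as a copy of the columns $\mathcal C\cup\{i\}$ of the second subsample. Start with $S=\emptyset$ and make $J$ passes. Each pass sets $w(j)=1$ for all $j\in\mathcal C\setminus S$ and then performs $T$ steps of the following form.

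1. (Testing) For each level $r$, toss a coin with probability $\pi_r$ of heads. A head is an *overflow* if it brings the number of heads at this level in this pass above $2\pi_rT$. On any other head, remove the first $m_r$ rows from the pool. Multiply $w(j)$ by $e^{b_r}$ for each $j\in\mathcal C\setminus S$ whose correlation with column $i$ on these rows is at least $2\lambda_r/3$ in absolute value.
2. (Drawing) Draw $k\in\mathcal C\setminus S$ with probability proportional to $w(k)$. Add $k$ to $S$ and freeze its weight.
3. (Projecting) Choose, as a function of column $k$, a matrix $Q$ whose rows form an orthonormal basis of the orthogonal complement of that column. Replace $Y$ by $QY$ and delete column $k$.

After the last pass, return $S$.

The output has $JT\le q$ elements, and each projection uses one row. In one pass, the tests at one level use at most

$$2\pi_rTm_r\le902\,JTh_r/\lambda_r^2=180400\,J\ell/\lambda^2$$

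rows. There are $J$ passes and at most $J$ levels, so the pool is never exhausted.

**Algorithm 2.** (Reweighted ψ-learning)

(a) (Correlation screening) From the first subsample, form $\mathcal C_i=\{j\ne i:|\hat r_{ij}|\ge\gamma\}$. If $\gamma=0$, put $\mathcal C_i=V\setminus\{i\}$.

(b) (Reduction) If $|\mathcal C_i|\le q$, put $S_i=\mathcal C_i$. Otherwise let $S_i$ be the output of Algorithm 1 with input $\mathcal C_i$.

(c) (ψ-screening) From the third subsample, compute the sample partial correlation $\hat\psi_{ij}$ of $X_i$ and $X_j$ given $X_{S_i\setminus\{j\}}$, for each $j\in S_i$. Return
$$\hat E=\{\{i,j\}:j\in S_i,\ |\hat\psi_{ij}|\ge2\lambda/3\}.$$

At step (b), the original method keeps the variables with the largest marginal correlations. That choice is the reason it needs (A3) and (A4).

### 3.3 Consistency of the Algorithm

We use the following assumptions.

**(B1)** Every edge satisfies $|r_{ij}|\ge3\gamma/2$.

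**(B2)** At least one of the following holds.

- (i) The model satisfies $\mathcal B(\lambda,q,D)$, and $q\ge3000J\Lambda/\lambda^2$.
- (ii) We have $\gamma>0$ and $q\ge4\nu_{\max}/\gamma^2$. Also, $|\rho_{ij|S\setminus\{j\}}|\ge\lambda$ whenever $j\in N_i\subseteq S\subseteq V\setminus\{i\}$ and $|S|\le q$.

Assumption (B1) is empty when $\gamma=0$. Case (i) is the new regime, and case (ii) contains the regime of LSQ.

Lemma 1 gives tail bounds of a standard kind. It is proved in Appendix A.1.

**Lemma 1.** Let $\hat r$ be the sample correlation of $m\ge5$ independent centered normal pairs with correlation $\rho\in(-1,1)$, and let $0<\theta<1$. If $|\rho|\le\theta/2$, then $P(|\hat r|\ge\theta)\le2e^{-m\theta^2/40}$. If $|\rho|\ge3\theta/2$, then $P(|\hat r|<\theta)\le2e^{-m\theta^2/40}$.

In Lemmas 2–5, the node $i$ and the set $\mathcal C$ are fixed. The *history* of Algorithm 1 consists of the coins tossed, the nodes drawn, and the rows removed for testing. The next lemma shows that the adaptive choice of $S$ causes no selection bias.

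**Lemma 2.** Before any testing operation, and conditionally on the history, the rows of the pool are independent centered normal vectors with covariance $\operatorname{Cov}(X_{(\mathcal C\cup\{i\})\setminus S}\mid X_S)$.

*Proof.* The claim holds initially. The history determines the number of rows and the law of each coin and draw. Tossing a coin or drawing a node therefore leaves the conditional law of the pool unchanged. Removing and revealing the first $m_r$ rows leaves the law of the other rows unchanged.

Now condition on the history just after $k$ is drawn. Gaussian regression gives $Y_{-k}=Y_k\beta^\top+U$. Here $U$ is independent of $Y_k$, and its rows are independent centered normal vectors with the conditional covariance given $X_k$ and the previously drawn variables. Since $QY_k=0$, the new pool is $QU$. The matrix $Q$ is independent of $U$ and satisfies $QQ^\top=I$. Hence the rows of $QU$ are independent and have the same law as those of $U$. □

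Fix a pass, and let $\mathcal F_t$ be the whole history up to the end of its step $t$. Consider step $t$, starting from the set $S$. For $j\in\mathcal C\setminus S$, write $x_t(j)=\rho^2_{ij|S}$, and let $M_t(j)$ be the total factor by which $w(j)$ is multiplied in this step. Let $I_t$ indicate that the step has no overflow. Finally, define

$$f(x)=\sum_{\text{levels }r}2^r\,\mathbf 1\{\lambda_r^2\le x\}.$$

**Lemma 3.** For $j\in\mathcal C\setminus S$,

$$\mathbb E[M_t(j)\mid\mathcal F_{t-1}]\le g_t(j):=\exp\{h/10+72h\,x_t(j)/\lambda^2\}, \tag{5}$$

$$\mathbb E[I_t/M_t(j)\mid\mathcal F_{t-1}]\le\exp\{-h\,f(x_t(j))/2\}. \tag{6}$$

*Proof.* Write $x=x_t(j)$. A test at level $r$ *errs* if it raises $w(j)$ although $x\le\lambda_r^2/9$, or fails to raise it although $x\ge\lambda_r^2$. By Lemmas 1 and 2, the conditional probability of an error is at most

$$\epsilon_r:=2e^{-m_r\lambda_r^2/90}\le2e^{-5Jb_r}\le2^{-J}e^{-b_r}/10 .$$

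We bound the contribution of each level given the history before its coin is tossed, and multiply the bounds.

If $x\le\lambda_r^2/9$, the mean factor at level $r$ is at most $1+\pi_re^{b_r}\epsilon_r\le\exp(2^{r-J}h/10)$. These levels together contribute at most $e^{h/10}$. At any other level the mean factor is at most $1+\pi_r(e^{b_r}-1)\le e^{2h_r}$, as one checks separately for $h_r\ge1$ and $h_r<1$. Such levels have $2^r<18x/\lambda^2$, so their values of $2^r$ sum to at most $36x/\lambda^2$. This proves (5).

For (6), every reciprocal factor is at most 1. Suppose that $x\ge\lambda_r^2$. The reciprocal factor at level $r$, set to zero in case of overflow, has mean at most

$$1-\pi_r+\pi_r(e^{-b_r}+\epsilon_r)\le1-\pi_r+1.05\,\pi_re^{-b_r}.$$

The right side equals $1.05e^{-h_r}$ if $h_r\ge1$, and is at most $1-0.6h_r$ otherwise. In both cases it is at most $e^{-h_r/2}$. □

Let $W_t$ be the total weight of the undrawn candidates just before the draw in step $t$, and let $W_0\le p$ be their total at the start of the pass. Nodes with large partial correlations make $W_t$ grow. They also become likely to be drawn, and drawing them spends the budget (2). Lemma 4 balances these two effects.

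**Lemma 4.** If $q\ge3000J\Lambda/\lambda^2$, then $P(\max_{t\le T}W_t>e^{20\ell}\mid\mathcal F_0)\le e^{-4\ell}$.

*Proof.* Let $w_t$ denote the weights after the tests of step $t$, and let $k_t$ be the node drawn. Given these tests, $k_t=j$ with probability $w_t(j)/W_t$. Averaging first over the draw and then over the tests, we obtain from (5) that

$$\mathbb E\left[\frac{W_t}{g_t(k_t)}\,\Big|\,\mathcal F_{t-1}\right]=\sum_{j\in\mathcal C\setminus S}w_{t-1}(j)\,\frac{\mathbb E[M_t(j)\mid\mathcal F_{t-1}]}{g_t(j)}\le W_{t-1}.$$

Hence $Z_t=W_t/\prod_{s\le t}g_s(k_s)$ is a nonnegative supermartingale with $Z_0\le e^\ell$. By the maximal inequality, $\max_tZ_t\le e^{5\ell}$ with conditional probability at least $1-e^{-4\ell}$.

By (2), $\sum_sx_s(k_s)\le\Lambda$ on every sample path. Since $hT=100\ell$ and $T\ge1500\Lambda/\lambda^2$,

$$\prod_{s\le t}g_s(k_s)\le\exp\{hT/10+72h\Lambda/\lambda^2\}\le e^{15\ell}.$$

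The two bounds give the claim. □

If many neighbors stayed undrawn, their weights would exceed this ceiling. This yields the sure screening property.

**Lemma 5.** Assume (B2)(i) and $N_i\subseteq\mathcal C$. Then the output of Algorithm 1 contains $N_i$ with probability at least $1-3p^2e^{-4\ell}$.

*Proof.* Fix a block $B$ and a pass, and condition on $\mathcal F_0$. Let $A$ be the part of $B$ that is undrawn when the pass begins, and suppose that $a=|A|\ge1$. We show that the pass is likely to draw at least half of $A$.

Consider step $t$, starting from $S$. Since $|S|<q$, condition (3) applies. We claim that

$$\sum_{j\in B\setminus S}f(x_t(j))\ge|B\setminus S|. \tag{7}$$

If some $x_t(j)\ge2^{J-1}\lambda^2$, that term alone equals $2^J-1\ge D$. Otherwise, summing the geometric series gives $f(x_t(j))\ge2x_t(j)/\lambda^2-1$ for every $j$, and (7) follows from (3).

Define $G_t=\prod_{j\in A}w_t(j)^{-1/a}$, using frozen weights for drawn nodes. Thus $G_0=1$. Let $\Omega_t$ be the event that the first $t$ steps have no overflow and leave more than $a/2$ members of $A$ undrawn. On $\Omega_{t-1}$, Hölder's inequality, (6), and (7) give

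$$\mathbb E\left[I_t\,\frac{G_t}{G_{t-1}}\,\Big|\,\mathcal F_{t-1}\right]\le\prod_{j\in B\setminus S}\mathbb E\left[\frac{I_t}{M_t(j)}\,\Big|\,\mathcal F_{t-1}\right]^{1/a}\le\exp\left\{-\frac{h|B\setminus S|}{2a}\right\}\le e^{-h/4}.$$

This step needs no independence between different nodes $j$. Iterating it yields

$$\mathbb E[G_T\mathbf 1_{\Omega_T}\mid\mathcal F_0]\le e^{-hT/4}=e^{-25\ell}.$$

For $j\in A$, the weight $w_T(j)$ is a summand of some $W_t$. Therefore $G_T\ge1/\max_tW_t$. Markov's inequality and Lemma 4 now give

$$P(\Omega_T\mid\mathcal F_0)\le e^{-4\ell}+e^{20\ell}e^{-25\ell}\le2e^{-4\ell}.$$

A level with $\pi_r=1$ cannot overflow. At any other level, $\pi_rT\ge100\ell$, and Chernoff's inequality bounds the probability of an overflow by $e^{-\pi_rT/3}\le e^{-33\ell}$. Since $J\le q<p\le e^\ell$, the pass leaves at most $a/2$ members of $A$ undrawn, except with probability at most $3e^{-4\ell}$.

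Take a union bound over at most $p$ blocks and $J\le p$ passes. Outside the exceptional event, each block ends with at most $D/2^J<1$ undrawn members. □

We can now prove the main result.

**Theorem 1.** Assume (B1) and (B2). There is an absolute constant $C$ such that, if

$$n\ \ge\ 2q+C\left(\frac{J^3}{\lambda^2}+\frac1{\gamma^2}\right)\log\frac{2p}{\alpha},$$

then Algorithm 2 satisfies $P(\hat E=E)\ge1-\alpha$. The term $1/\gamma^2$ is omitted when $\gamma=0$.

*Proof.* For a suitable $C$, the condition ensures that $n\ge1+n_1+n_2+n_3$.

If $\gamma=0$, then $N_i\subseteq\mathcal C_i$ trivially. If $\gamma>0$, Lemma 1 and (B1) show that, except with probability at most $2p^2e^{-4\ell}$,

$$N_i\subseteq\mathcal C_i\subseteq\{j:|r_{ij}|>\gamma/2\}\quad\text{for all }i.$$

Condition on a first subsample for which these inclusions hold.

In case (ii), we use the counting argument of Luo, Song, and Witten (2014). Since $\sum_jr_{ij}^2=(\Sigma^2)_{ii}\le\nu_{\max}$, we have $|\mathcal C_i|\le4\nu_{\max}/\gamma^2\le q$. Thus $S_i=\mathcal C_i\supseteq N_i$.

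In case (i), apply Lemma 5 to each node with $|\mathcal C_i|>q$. It shows that $S_i\supseteq N_i$ for all $i$, except with probability at most $3p^3e^{-4\ell}$.

In both cases $|S_i|\le q$, so (4) holds. The sets $S_i$ are independent of the third subsample. Given these sets, the projection argument of Lemma 2 shows that $\hat\psi_{ij}$ is distributed as the sample correlation of $n_3-|S_i|+1\ge360\ell/\lambda^2$ pairs with correlation $\psi_{ij}$. By Lemma 1 with $\theta=2\lambda/3$, all decisions in step (c) are correct, except with probability at most $2p^2e^{-4\ell}$.

The total failure probability is at most $7p^3e^{-4\ell}<\alpha$. □

For $\gamma=0$, $D\le\Delta$, and $q=\lceil3000J\Lambda/\lambda^2\rceil$, the only assumption is $\mathcal B(\lambda,q,D)$, and it suffices that

$$n\ \ge\ C\,\frac{\Lambda\log(2D)+\log^3(2D)\,\log(2p/\alpha)}{\lambda^2}. \tag{8}$$

Taking $D=1$ gives (1). The value of $\Lambda$ need not be known: any larger $q\le n/4$ also works, provided the signal condition holds to that order.

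The next corollary states the theorem on the scale used by LSQ.

**Corollary 1.** Let $\log p=O(n^\delta)$ and $\lambda=c_6n^{-d}$, with $2d+\delta<1$. With suitable inputs, Algorithm 2 satisfies $P(\hat E=E)\to1$ in each of the following cases.

(a) Assumptions (A1)–(A5) hold for the standardized variables.

(b) For some $\omega\ge0$ with $2d+\omega<1$, we have $\Lambda=O(n^\omega)$, and $\mathcal B(\lambda,q,q)$ holds with $q=\lceil n^{2d+\omega}\log^2n\rceil$.

*Proof.* Take $\alpha=1/n$. For (a), use $D=1$ and the threshold $\gamma=\frac23c_1n^{-\kappa'}$ of LSQ. Let $q=\lceil4c_4n^\tau/\gamma^2\rceil=O(n^{2\kappa'+\tau})$. This is the bound on the screened neighborhoods that $q_n$ represents in (A5). Then (B1) and (B2)(ii) hold.

For (b), use $\gamma=0$ and $D=q$. Then $J=O(\log n)$, and (B2)(i) holds for large $n$. In both cases the sample size required by Theorem 1 is $o(n)$. □

Part (b) keeps the full range of $d$ and $\delta$ allowed by LSQ. It uses neither faithfulness, nor (A3), nor (A4), nor the upper bound in (A5). In their place it asks for the averaged bound (3), and it allows variance inflation factors as large as $\exp(n^\omega)$.

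When partial correlations are also bounded away from $\pm1$, as LSQ and Kalisch and Bühlmann (2007) assume, $\Lambda$ is bounded independently of $p$.

**Corollary 2.** Suppose that $|r_{jk}|\le M<1$ for all $j\ne k$, and that $\lambda\le|\rho_{ij|S}|\le M$ for all edges $\{i,j\}$ and all $S\subseteq V\setminus\{i,j\}$. Then Algorithm 2 recovers $E$ with probability at least $1-\alpha$ from

$$C\lambda^{-2}\log(2p/\alpha)+n_0(\lambda,M)$$

observations, where $C$ is absolute and $n_0$ depends only on $\lambda$ and $M$.

*Proof.* Put $\eta^2=(1-M)/8$, and choose an integer $K$ with $e^{\lambda^2K}>1+K^2/\eta^2$. We claim that $\Delta\le(1+1/\eta)^K$.

Suppose that $|N_i|$ is larger. As unit vectors in $L^2$, the centered variables are at least $4\eta$ apart. If all neighbors lay within $\eta$ of a $K$-dimensional subspace, their projections would be $2\eta$-separated points of its unit ball. A comparison of volumes allows at most $(1+1/\eta)^K$ such points. Thus every $K$-dimensional subspace is at distance greater than $\eta$ from some neighbor.

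Choose $A\subseteq N_i$ of size $K$ to maximize the determinant of $\Gamma=\operatorname{Cov}(X_A\mid X_i)$. For each $k\in A$, some neighbor has conditional variance greater than $\eta^2$ given $X_i$ and $X_{A\setminus\{k\}}$. By maximality, so does $X_k$. Hence $\operatorname{tr}\Gamma^{-1}\le K/\eta^2$. With $r=(r_{ik})_{k\in A}$, block inversion gives

$$1/v_i(A)=1+r^\top\Gamma^{-1}r\le1+K^2/\eta^2.$$

But (2) gives $1/v_i(A)\ge e^{\lambda^2K}$, a contradiction. This proves the claim.

Finally, $1/\Theta_{ii}=v_i(N_i)\ge(1-M^2)^\Delta$, so $\Lambda$ is at most a constant $\Lambda_0(\lambda,M)$. Apply Theorem 1 with $\gamma=0$, $D=1$, and $q=\lceil3000\Lambda_0/\lambda^2\rceil$. □

## 4. ILLUSTRATIVE EXAMPLES

*A connected graph.* LSQ simulate from a banded concentration matrix with entries $1$, $1/2$, and $1/4$. Its graph is connected, so their theorem does not cover it. The associated trigonometric polynomial is $(\cos t+1/2)^2+1/4$, which lies in $[1/4,5/2]$. After standardization, $\nu_{\min}\ge1/10$, while $\rho_{\min}=1/4$ and $\Delta=4$. By Proposition 1 and (8), $O(\log p)$ observations suffice.

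*An unfaithful model.* Take three variables with $r_{12}=0$ and $r_{13}=r_{23}=1/2$. Then $\rho_{12|3}=-1/3$, so marginal screening discards a true edge. Proposition 1 nevertheless applies with a constant $\lambda$.

*Strong dependence.* Take a tree with unit variances and correlation $\phi>0$ on each edge. For an edge $\{i,j\}$, the conditional concentration matrix of $(X_i,X_j)$ given any $X_S$ has off-diagonal entry $\Theta_{ij}$. Its diagonal entries are at most $\Theta_{ii}$ and $\Theta_{jj}$. Hence Definition 1 holds to every order, with

$$\lambda=\frac{\phi}{1+(\Delta-1)\phi^2},\qquad\Lambda=\log\frac{1+(\Delta-1)\phi^2}{1-\phi^2}.$$

For a path with $\phi=1-1/p$, this gives $\lambda\ge2/5$ and $\Lambda\le\log(2p)$. Thus $O(\log p)$ observations suffice, although $\nu_{\max}\ge p/e$ and $\nu_{\min}\le1/p$.

Each of these models could be learned by a method suited to it. However, Definition 2 is preserved when independent models are placed side by side. One run of Algorithm 2 therefore learns their union from $O(\log p)$ observations. That union is not faithful, attractive, or well conditioned, and its graph is not a forest.

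## 5. LOWER BOUNDS

Let $\mathcal M(p,\lambda,L)$ consist of the $p$-variate GGMs that have $\Lambda\le L$ and are $\lambda$-strongly adjacency faithful to every order.

**Theorem 2.** Let $p\ge4$, $0<\lambda\le1/2$, and $1\le L\le p$. Any estimator that recovers $E$ with probability at least $2/3$ throughout $\mathcal M(p,\lambda,L)$ needs

$$n\ge c\,(\lambda^{-2}\log p+L).$$

*Proof.* The first term follows from the standard argument of Wang, Wainwright, and Ramchandran (2010). Consider the $\binom p2$ models in which one pair has correlation $\lambda$ and all other correlations vanish. They belong to the class. Each has Kullback–Leibler divergence $-\frac12\log(1-\lambda^2)\le2\lambda^2/3$ from $N(0,I)$. By Fano's inequality, the largest error probability is at least

$$1-\frac{2n\lambda^2/3+\log2}{\log\binom p2}.$$

Hence $n\ge c\lambda^{-2}\log p$.

For the second term, Appendix A.2 shows that, for each $1\le k\le p-2$, more than $k$ observations are needed on $\mathcal M(p,1/2,C_*k)$, where $C_*$ is absolute. If $L\ge C_*$, take $k=\min(p-2,\lfloor L/C_*\rfloor)$. If $L<C_*$, the first term already gives the claim. □

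Together, Theorems 1 and 2 identify the minimax sample size as $(L+\log p)/\lambda^2$, up to constants, whenever $L=O(\log p)$ or $\lambda$ is fixed. Theorem 2 also shows that the dependence on $\Lambda$ cannot be removed from (1), even with unlimited computation.

## 6. COMPUTATIONAL COMPLEXITY

Step (a) takes $O(np^2)$ arithmetic operations. In Algorithm 1, each row enters at most one test, so the tests take $O(np)$ operations in total. Each projection can be done by one Householder reflection in $O(np)$ operations, and there are at most $q$ projections. Step (c) forms and inverts one Gram matrix of order at most $\min(q+1,p)$ for each node.

The total is $O(p^2nq)$, with $q\le n$. The degree does not enter the exponent. When $\log p$ is of order $n^\delta$ with $\delta>0$, the cost is $O(p^2(\log p)^{2/\delta})$, which is nearly quadratic in the same sense as the original method.

## 7. CONCLUSION

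The eigenvalue and marginal correlation assumptions of ψ-learning come from its screening rule and are not needed for the equivalent measure itself. Reweighted screening works without them and tolerates failures of faithfulness. It keeps the nearly quadratic running time. On strongly adjacency faithful models with polynomially bounded variance inflation, it attains the minimax sample size.

The result has limits. It concerns a modified, randomized algorithm that takes $\lambda$ as an input. The constants are large, and we have not studied numerical performance. In case (B2)(i), the signal condition must hold for all conditioning sets of size below $q$, so $\lambda$ may be much smaller than $\rho_{\min}$. The theorem therefore does not supersede exhaustive-search guarantees stated in terms of $\rho_{\min}$ alone.

Two questions remain open. We do not know whether the factors $\log(2D)$ in (8) are necessary. Also, when $\Lambda\gg\log p$ and $\lambda\to0$, there is a gap between the term $\Lambda/\lambda^2$ in the upper bound and the term $\Lambda$ in the lower bound.

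## APPENDIX A: REMAINING PROOFS

### A.1 Proof of Lemma 1

Let $x,y\in\mathbb R^m$ be the two samples. We may assume unit variances and $\rho\ge0$.

Suppose that $\rho\le\theta/2$. Put $\rho'=\rho/\sqrt{1-\rho^2}$ and $\theta'=\theta/\sqrt{1-\theta^2}$, so that $\rho'\le\theta'/2$. Decomposing $y$ along and orthogonally to $x$ shows that $|\hat r|\ge\theta$ is equivalent to

$$|\rho'\chi_m+Z|\ge\theta'\chi_{m-1}.$$

Here the two chi variables and the standard normal $Z$ are independent. The probability is therefore at most $2P(F\ge0)$, where $F=\theta'\chi_m/2+Z-\theta'\chi_{m-1}$.

As a function of independent standard normals, $F$ has squared Lipschitz constant at most $1+5\theta'^2/4\le5\theta'^2/(4\theta^2)$. For $m\ge5$,

$$\mathbb EF\le\theta'(\sqrt m/2-\sqrt{m-2})\le-\theta'\sqrt m/4 .$$

The Gaussian concentration inequality states that $P(F-\mathbb EF\ge u)\le e^{-u^2/(2K^2)}$ for a $K$-Lipschitz function $F$. It gives $P(F\ge0)\le e^{-m\theta^2/40}$.

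Now suppose that $\rho\ge3\theta/2$. Put $\tilde r=2\langle x,y\rangle/(\|x\|^2+\|y\|^2)$, so that $|\tilde r|\le|\hat r|$. Then

$$\frac{1+\tilde r}{1-\tilde r}=\frac{\|x+y\|^2}{\|x-y\|^2}=\frac{1+\rho}{1-\rho}\cdot\frac U{U'},$$

where $U$ and $U'$ are independent $\chi^2_m$ variables. Since $\operatorname{artanh}\rho-\operatorname{artanh}\theta\ge\theta/2$, the event $|\hat r|<\theta$ implies $U'\ge e^\theta U$. With $s=(1-e^{-\theta})/4$, its probability is at most

$$\mathbb Ee^{s(U'-e^\theta U)}=\cosh(\theta/2)^{-m}\le e^{-m\theta^2/9}.\qquad\square$$

### A.2 The Second Term in Theorem 2

In this subsection the variables are not standardized, and $C$ may change from line to line.

*Construction.* Put $t_j=j/(8k)$ for $j\in R=\{1,\ldots,k\}$, and put $t_{k+1}=-1/8$ and $t_{k+2}=-1/8-1/(800k)$. Let $H(t)=\sum_{r=0}^{k-1}Z_rt^r$ have independent standard normal coefficients. Define

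$$X_j=H(t_j)\quad(j\in R),\qquad X_{k+s}=a_s^\top X_R+\varepsilon\xi_s\quad(s=1,2).$$

The pair $(\xi_1,\xi_2)$ is centered normal and independent of $H$. Its covariance matrix $\Xi$ has unit diagonal and off-diagonal entry $\varrho\in\{0,-3/4\}$. The remaining $p-k-2$ variables are independent standard normals and play no role.

Let $a_s^0$ be the Lagrange interpolation weights, so that $H(t_{k+s})=a_s^{0\top}X_R$. The product formula for these weights gives

$$1\le|a^0_{sj}|\le e^{Ck},\qquad1\le a^0_{2j}/a^0_{1j}\le1.02 .$$

Among any $k$ of the $k+2$ points, each product $\prod_{l\ne j}|t_j-t_l|$ is at least $e^{-Ck}$. The inverse of the corresponding Vandermonde matrix thus has norm at most $e^{Ck}$. Consequently, the covariance matrix of any $k$ or fewer of the values $H(t_j)$ has smallest eigenvalue at least $e^{-Ck}$.

We allow $\|a_s-a_s^0\|_\infty\le\eta$ and $0<\varepsilon\le\eta$. Here $\eta=e^{-C_1k}$, with $C_1$ a sufficiently large absolute constant.

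*Conditioning on fewer than $k$ variables.* First take $a_s=a_s^0$ and $\varepsilon=0$. Let $|S|<k$, $m=k-|S|$, and $P_S(t)=\prod_{l\in S}(t-t_l)$. Given $X_S=0$, the polynomial $H$ is standard Gaussian on $\{P_Sg:\deg g<m\}$, with the $L^2$ norm of the unit circle. Its covariance is therefore $P_S(s)P_S(t)K(s,t)$, where

$$K(s,t)=\sum_{r<m}\varphi_r(s)\varphi_r(t)$$

and the $\varphi_r$ are the orthonormal polynomials for the weight $|P_S|^2$ on the circle. They have real coefficients. For real $s,t$, the Christoffel–Darboux formula (Szegő 1975, Theorem 11.4.2) states that

$$(1-st)K(s,t)=\varphi_m^*(s)\varphi_m^*(t)-\varphi_m(s)\varphi_m(t),\qquad\varphi_m^*(t)=t^m\varphi_m(1/t).$$

The inequality $(xx'-yy')^2\ge(x^2-y^2)(x'^2-y'^2)$ now gives

$$|\rho_{ij|S}|\ge\frac{\sqrt{(1-t_i^2)(1-t_j^2)}}{1-t_it_j}>0.96 .$$

The two conditional variances are at least $e^{-Ck}$, because $|S|+1\le k$. The allowed perturbations change conditional covariances by at most $\eta e^{Ck}$. For large $C_1$, all these partial correlations therefore remain above $1/2$ in absolute value.

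*Conditioning on $k$ variables.* Let $a=(a_1,a_2)$, and let $A=(-a^\top,I_2)$, a $2\times(k+2)$ matrix. On the first $k+2$ variables,

$$\varepsilon^2\Theta=A^\top\Xi^{-1}A+\varepsilon^2\operatorname{diag}(\Sigma_{RR}^{-1},0,0).$$

The first term is the Gram matrix of the columns of $A$ in the inner product $\Xi^{-1}$. Two columns are $e_1$ and $e_2$. The others have Euclidean length at least 1 and are proportional to vectors $(1,x)$ with $0.97\le x\le1.03$.

In this inner product, all pairwise cosines exceed $0.6$ in absolute value, except that $e_1$ and $e_2$ are orthogonal when $\varrho=0$. The second term affects only the $R\times R$ block, by at most $\eta^2e^{Ck}$.

Thus the graph on these nodes is complete when $\varrho=-3/4$, and lacks exactly the edge $\{k+1,k+2\}$ when $\varrho=0$. Both models are $\frac12$-strongly adjacency faithful to every order, and $\Lambda\le Ck+2\log(1/\varepsilon)$.

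*The two graphs cannot be distinguished.* Let $n\le k$, and draw $a$ uniformly from the allowed cube. The $n\times k$ data matrix $\mathbf X_R$ has rank $n$ almost surely. The next two data columns can thus be written as

$$\mathbf X_R(a+\varepsilon\,\mathbf X_R^+\boldsymbol\xi),$$

where $\mathbf X_R^+$ is the pseudoinverse and $\boldsymbol\xi$ is the $n\times2$ noise matrix. Given $\mathbf X_R$ and $\boldsymbol\xi$, this shift changes the law of $a$ by at most $\varepsilon\|\mathbf X_R^+\boldsymbol\xi\|_1/(2\eta)$ in total variation. The norm here is entrywise.

The matrix $\mathbf X_R$ is an $n\times k$ standard Gaussian matrix times a transposed Vandermonde matrix. The distance of each Gaussian row from the span of the others stochastically dominates $|N(0,1)|$. By a union bound, the smallest singular value of the Gaussian matrix is at least $ck^{-3/2}$ with probability at least $0.975$. Together with Markov's inequality for $\boldsymbol\xi$, this gives $\|\mathbf X_R^+\boldsymbol\xi\|_1\le e^{C_2k}$ with probability at least $0.95$, for an absolute $C_2$.

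Take $\varepsilon=\eta e^{-C_2k}/10$, so that $\Lambda\le C_*k$. For either value of $\varrho$, the law of the data, averaged over $a$, is within $0.1$ in total variation of the law with $\varepsilon=0$. The two laws are therefore within $0.2$ of each other. Every estimator has error probability at least $0.4$ on some model in the family. □
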